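# The rank of Chvátal–Gomory-tier cuts in the 0–1 cube

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how the tier-level parameter governs the number of rounds of Chvátal–Gomory (CG)-tier cuts needed to reach the integer hull of a polytope in $[0,1]^n$. Each round adds all CG-tier cuts of level at most $p$, where a source row may be any linear identity among the slacks of integral inequalities valid for the current relaxation. We prove that, uniformly in $n\ge2$ and $p\ge1$, the worst-case number of rounds is
$$\Theta\left(\frac{n^2}{p}+n\log\Big(2+\frac{\log n}{\log(2+p/n)}\Big)\right).$$
The case $p=1$ is the known quadratic bound on the Chvátal rank. Raising the level divides this bound by $p$ until $p$ reaches $n/\log\log n$. The worst-case rank then stalls at $\Theta(n\log\log n)$, and it becomes linear only when $p\ge n^{1+\Omega(1)}$. We also show that, for every compact convex set in the cube, $3k+2n$ rounds of these cuts imply $k$ rounds of all valid integral inequalities that are violated by at most $p$.

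## 1. Introduction

In this paper, we study how fast the CG-tier cuts of Glover and Sherali [10] converge when they are applied in rounds. A cut of *tier-level* $p$ results from $p$ successive CG roundings of one source row, with scaling parameters $d,d-1,\dots,d-p+1$, and it is available in closed form. One round of such cuts can therefore do at most the work of $p$ rounds of CG cuts. Since all $p$ roundings act on the same row in a prescribed way, it might do much less. We ask how much of this factor $p$ is actually gained.

We answer the question for the worst case over the 0–1 cube. Let $R(n,p)$ be the largest number of rounds of cuts of level at most $p$ that a rational polytope in $[0,1]^n$ needs to reach its integer hull; precise definitions are given in Section 2. With logarithms to base two, put
$$\Phi(n,p)=\log\Big(2+\frac{\log n}{\log(2+p/n)}\Big).$$
Our main result (Proposition 3) is that
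$$R(n,p)=\Theta\big(n^2/p+n\,\Phi(n,p)\big),$$
with absolute constants. Thus the full factor $p$ is gained for $p\le n/\log\log n$. One might expect the rank to become linear at $p=n$, but it is then of order $n\log\log n$.

The case $p=1$ concerns the classical Chvátal rank [4]. Bockmayr et al. [3] gave the first polynomial upper bound in the cube, and Eisenbrand and Schulz [9] improved it to $O(n^2\log n)$. Rothvoß and Sanità [13] constructed polytopes of rank $\Omega(n^2)$, and Del Pia [8] recently proved the matching bound $O(n^2)$. In contrast, $n$ rounds of lift-and-project or split cuts always suffice [2], and Cornuéjols and Li [6] showed that $n$ rounds of split cuts can be necessary. Pokutta [12] showed that ranks above $n$ persist for a generalization of the CG operator. For level $p$, the results of [8,13] give only $\Omega(n^2/p)\le R(n,p)\le O(n^2)$. To our knowledge, the rank of CG-tier cuts has not been studied before.

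Our upper bound follows the scheme that Del Pia [8] developed from [9]. One approaches a facet normal through a chain of integer vectors, pays for the $\ell_1$-error of each link, and runs a single induction over the faces of the cube. That the errors can be made to total $O(n^2)$ is his result. We add two ingredients. First, a tier cut can perform the coefficient tightening familiar from preprocessing [7], so that $p$ units of error cost only a constant number of rounds. Second, we bound the number of links, which becomes the dominant cost for large $p$.

For the lower bound, we follow a fractional point through the rounds as in [5,13], and we use the idea of [13] that a facet is hard to derive when its normal is hard to approximate. The normals in [13] have size $2^{\Theta(n)}$, which by our upper-bound argument cannot force a superlinear rank at $p=n$. Normals of size $n^{\Omega(n)}$ are known to exist [1,11], but size alone does not suffice. We construct a normal that is hard to approximate in each of $\Omega(\log n)$ separate ranges of size, with all the ranges sharing the same variables.

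Section 2 defines the tier closure and compares it with the closure under all valid inequalities of bounded violation. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives illustrations, and Section 6 concludes. Two technical proofs are deferred to the appendix.

## 2. Derivation of the tier closure

Throughout, $n\ge2$, the set $K\subseteq[0,1]^n$ is compact and convex, and $K_I=\operatorname{conv}(K\cap\mathbb Z^n)$. An *integral form* is an affine function on $\mathbb R^n$ whose coefficients and constant term are integers. A CG cut of $K$ is an inequality $t\ge0$, where $t$ is an integral form with $t>-1$ on $K$.

A *source row* for $K$ is an identity
$$\sum_{i\ge 1} a_i\,\xi_i(x)=a_0\qquad\text{for all }x\in\mathbb R^n,\tag{1}$$
with finitely many terms, where the $a_i$ are real and the $\xi_i$ are integral forms that are nonnegative on $K$. The $\xi_i$ play the role of the nonnegative integer variables in [10]. Admitting all such slacks makes the closure below independent of the description of $K$.

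Fix an integer $p\ge1$ and a real $d\ge p$. Write each real number as $a=qd+\rho$ with $q\in\mathbb Z$ and $0<\rho\le d$, and put
$$g(a)=pq+\min\{p,\lceil\rho\rceil\}.$$
By [10, Proposition 1], the CG-tier cut of level $p$ and scaling parameter $d$ obtained from (1) is
$$z:=\sum_{i\ge1} g(a_i)\,\xi_i-g(a_0)\ \ge\ 0.\tag{2}$$
It is the last of $p$ successive CG cuts, and so it is valid for $K_I$.

The *tier closure* $T_p(K)$ is the set of points of $K$ that satisfy all CG-tier cuts of level at most $p$. It is compact and convex, and it is monotone in $K$. The *tier rank* $\operatorname{rk}_p(K)$ is the least $k$ with $T_p^k(K)=K_I$. The quantity $R(n,p)$ is the maximum tier rank of a rational polytope in $[0,1]^n$.

**Lemma 1.** *The form $z$ in (2) satisfies $z>-p$ on $K$.*

**Proof.** Since $p\le d$ and $0<\rho\le d$, we have $p\rho/d\le\min\{p,\lceil\rho\rceil\}\le p$. Hence $pa/d\le g(a)<pa/d+p$. Apply the first inequality to the $a_i$ with $i\ge1$ and the second to $a_0$, and use (1). □

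**Lemma 2.** *Let $s$ and $y$ be integral forms that are nonnegative on $K$, and suppose that $s+My\ge p$ on $K$ for some $M$. Then $s+py\ge p$ is a CG-tier cut of level $p$. In particular, $T_p(K)$ satisfies every CG cut of $K$.*

**Proof.** Since $y\ge0$, we may take $M$ to be an integer larger than $p$. With $\xi=s+My-p$, the identity $s+My-\xi=p$ is a source row. For $d=M$, we have $g(1)=1$, $g(M)=p$, $g(-1)=0$ and $g(p)=p$. So (2) reads $s+py\ge p$.

If $t>-1$ on $K$, then by compactness the hypothesis holds with $s=0$ and $y=t+1$. The resulting cut is equivalent to $t\ge0$. □

Thus $T_1(K)$ is the Chvátal closure of $K$.

For a nonempty face $F$ of the cube, let $\ell_F$ be the sum of the forms $x_i$ over the coordinates fixed at 0 on $F$ and of the forms $1-x_i$ over those fixed at 1. On the cube, $\ell_F$ is nonnegative and vanishes exactly on $F$.

**Lemma 3.** *If an integral form $t$ is nonnegative on $K\cap F$, then $t+L\ell_F\ge0$ on $T_p(K)$ for all sufficiently large integers $L$.*

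**Proof.** The compact set $\{x\in K:t(x)\le-1\}$ misses $F$, so $\ell_F$ is bounded away from zero on it. Hence $t+L\ell_F>-1$ on $K$ for large $L$, and Lemma 2 applies. □

Lemma 1 suggests a comparison with an idealized operator. Let $D_p(K)$ be the set of points of $K$ that satisfy $t\ge0$ for *every* integral form $t$ such that
$$t\ge0\ \text{ on }K\cap\mathbb Z^n\qquad\text{and}\qquad t\ge-p\ \text{ on }K.\tag{3}$$
No derivation of these inequalities is required. Nevertheless, tier cuts keep pace with them.

**Proposition 1.** *For all $p\ge1$ and $k\ge0$,*
$$T_p^{3k+2n}(K)\subseteq D_p^k(K)\subseteq T_p^k(K).$$

**Proof.** The second inclusion follows by induction from Lemma 1 and the monotonicity of $T_p$.

For the first, write $K_r=T_p^r(K)$. We prove the following claim for all $k\ge1$ and all faces $F$ of the cube, by induction on $k+f$, where $f=\dim F$.

*If $t$ satisfies (3) for the set $D_p^{k-1}(K)$, then $t+L\ell_F\ge0$ on $K_{3k+2f}$ for all large integers $L$.*

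The claim for $F$ and the values $1,\dots,k$ implies that
$$K_{3k+2f}\cap F\subseteq D_p^k(K),\tag{4}$$
and (4) is trivial for $k=0$. The proposition is the case $F=[0,1]^n$ of (4).

Let $r=3k+2f$. If $f=0$, then $K\cap F$ is empty or is an integer point of $K$. So $t\ge0$ on $K\cap F$, and Lemma 3 proves the claim.

Now let $f\ge1$, and let $x_i$ be a coordinate that is not fixed on $F$. By (4) for $k-1$, we have $t+p\ge0$ on $K_{r-3}\cap F$. Apply Lemma 3 to $t+p$, and apply the induction hypothesis to the faces $F\cap\{x_i=0\}$ and $F\cap\{x_i=1\}$. For large $L$ and $u=t+L\ell_F$, this gives
$$u+p\ge0,\qquad u+Lx_i\ge0,\qquad u+L(1-x_i)\ge0\qquad\text{on }K_{r-2}.$$
Lemma 2 with $s=u+p$, once for $y=x_i$ and once for $y=1-x_i$, yields
$$u+px_i\ge0,\qquad u+p(1-x_i)\ge0\qquad\text{on }K_{r-1}.$$
Finally, take $s=u+p(1-x_i)$ and $y=x_i$. On $K_{r-1}$ we have $s\ge0$ and $s+2py=u+px_i+p\ge p$. Lemma 2 gives $s+py\ge p$ on $K_r$, that is, $u\ge0$. This completes the proof. □

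## 3. The determination of an upper bound

By Proposition 1, it suffices to count rounds of $D_p$. Assume that $K_I\ne\emptyset$. For $w\in\mathbb Z^n$, let $h(w)=\max\{w\cdot x:x\in K_I\}$, and let $\tau(w)$ be the least $k$ such that $w\cdot x\le h(w)$ holds on $D_p^k(K)$. Note that $\tau(0)=0$.

**Lemma 4.** *For $w,w'\in\mathbb Z^n$ and $\mu\ge0$, we have $\tau(w')\le\tau(w)+\lceil\|w'-\mu w\|_1/p\rceil$.*

**Proof.** Let $\bar x\in K_I$ attain $h(w)$. For $x\in D_p^{\tau(w)}(K)$,
$$w'\cdot x-h(w')\le\mu\,w\cdot(x-\bar x)+(w'-\mu w)\cdot(x-\bar x)\le\|w'-\mu w\|_1.$$
Thus $w'\cdot x\le h(w')+jp$ holds on this set for $j=\lceil\|w'-\mu w\|_1/p\rceil$. By (3), each further round lowers $j$ by one until $j=0$. □

The next lemma is a variant of Dirichlet's box principle. Given $\gamma\in\mathbb R^n$, define
$$\varepsilon_k=\min\{\|\lambda\gamma-w\|_\infty:\ 3^k\le\lambda\le3^{k+1},\ w\in\mathbb Z^n\},\qquad k=0,1,2,\dots$$

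**Lemma 5.** *For every $\varepsilon>0$, at most $n\log\lceil1/\varepsilon\rceil$ indices $k$ have $\varepsilon_k\ge\varepsilon$. Consequently, $\sum_k\varepsilon_k\le4n$.*

**Proof.** Let $I$ be a finite set of such indices, and put $\lambda_A=\sum_{k\in A}2\cdot3^k$ for $A\subseteq I$. If $A\ne A'$ and $k$ is the largest element of their symmetric difference, then $3^k\le|\lambda_A-\lambda_{A'}|\le3^{k+1}$.

Divide $[0,1)^n$ into half-open boxes of side $1/\lceil1/\varepsilon\rceil$. The fractional parts of $\lambda_A\gamma$ and $\lambda_{A'}\gamma$ lie in different boxes, since otherwise $\varepsilon_k<\varepsilon$. Hence $2^{|I|}\le\lceil1/\varepsilon\rceil^n$.

Grouping the indices with $2^{-j}\le\varepsilon_k<2^{1-j}$ now gives $\sum_k\varepsilon_k\le\sum_{j\ge1}jn2^{1-j}=4n$. □

**Proposition 2.** *Every compact convex set $K\subseteq[0,1]^n$ satisfies $\operatorname{rk}_p(K)=O(n^2/p+n\Phi(n,p))$, with an absolute constant.*

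**Proof.** If $K_I=\emptyset$, the constant form $t=-1$ satisfies (3). Then $D_p(K)=\emptyset$, and Proposition 1 finishes the proof.

Otherwise, $K_I$ is described by inequalities $c\cdot x\le h(c)$ with $c\in\mathbb Z^n$ and $\|c\|_\infty\le n^n$. Indeed, by Cramer's rule, the entries of $c$ can be taken to be determinants of $0,\pm1$ matrices of order less than $n$. By Proposition 1, and since $\Phi\ge1$, it suffices to bound $\tau(c)$ for each such $c$.

Put $N=\lceil n\log_3n\rceil+2$ and $\gamma=3^{-N}c$. For $0\le k\le N$, let $(\lambda_k,w_k)$ attain $\varepsilon_k$. Since $\|\gamma\|_\infty\le1/9$, we have $w_0=0$. We may also take $w_N=c$.

Call a pair $k<k'\le N$ a *jump* if $k'=k+1$ or $3^{k'-k}n\varepsilon_k\le p$. For a jump and $\mu=\lambda_{k'}/\lambda_k\le3^{k'-k+1}$, we have
$$\|w_{k'}-\mu w_k\|_1\le n\varepsilon_{k'}+\mu n\varepsilon_k\le n\varepsilon_{k'}+9n\varepsilon_k+3p.$$
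Let $S$ be the least number of jumps that lead from 0 to $N$. Lemmas 4 and 5 give
$$\tau(c)\le4S+40n^2/p.\tag{5}$$

It remains to bound $S$. Let $f_i$ be the largest index reachable from 0 in at most $i$ jumps. A shortened jump is still a jump, so every index up to $f_i$ is reachable in at most $i$ jumps. For $0\le i\le S-2$, put $\Delta_i=f_{i+1}-f_i\ge1$. At most $N/\log n=O(n)$ of these values exceed $\log n$.

Fix a power of two $\Lambda$ with $1\le\Lambda\le\log n$, and consider the indices $i\le S-2$ with $\Lambda\le\Delta_i<2\Lambda$. For such an $i$, we have $f_{i+1}+1\le N$, and no $k\le f_i$ has a jump to $f_{i+1}+1$. Therefore every $k\ge0$ in the interval $(f_i-\Lambda,f_i]$ satisfies
$$\varepsilon_k>27^{-\Lambda}p/n.\tag{6}$$
These intervals are pairwise disjoint, and all but possibly the first contain $\Lambda$ nonnegative integers. By Lemma 5, at most $n(5\Lambda+\log\lceil n/p\rceil)$ indices $k$ satisfy (6). So the number of such $i$ is at most
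$$1+5n+\frac{n\log\lceil n/p\rceil}{\Lambda}.$$

Moreover, $\varepsilon_k\le1/2$, so (6) with $k=f_i$ shows that there is no such $i$ unless $\Lambda>\log_{27}(p/n)$. This leaves $O(\Phi(n,p))$ values of $\Lambda$. Summing over them and using $\log\lceil n/p\rceil\le n/p$, we get $S=O(n\Phi(n,p)+n^2/p)$. Together with (5), this completes the proof. □

## 4. Construction of polytopes of large tier rank

We first build a sparse linear system that amplifies real inputs by a factor of about $2^m$, but that cannot do so on integer vectors without many errors. We then feed the errors of one copy of the system into the next copy, $\Theta(\log m)$ times over, while adding only one variable per copy. Throughout this section, $m$ is a sufficiently large integer.

Let $Q=5m+5$, and name the coordinates of a vector $v\in\mathbb R^Q$ as $\alpha_k,\bar\alpha_k,\beta_k,\bar\beta_k,\sigma_k$ for $0\le k\le m$. Given $\theta_1,\dots,\theta_m\in\{0,1\}$, the *defects* of $v$ are the following $Q-1$ linear forms:
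$$\begin{aligned}
&\bar\alpha_k-\alpha_k,\qquad\bar\beta_k-\beta_k&&(0\le k\le m),\\
&\alpha_k-\alpha_{k-1}-\bar\alpha_{k-1},\qquad\beta_k-\beta_{k-1}-\bar\beta_{k-1}&&(1\le k\le m),\\
&\sigma_k-\sigma_{k-1}-\theta_k\alpha_k&&(1\le k\le m),\\
&\sigma_0,\qquad\beta_m-\sigma_m.
\end{aligned}\tag{7}$$
Each defect involves at most three coordinates, and each coordinate occurs in at most four defects. Let $\delta(v)$ and $\delta_\infty(v)$ denote the sum and the maximum of the absolute values of the defects.

**Lemma 6.** *There is an absolute constant $\eta\in(0,1)$ such that, for all large $m$, the $\theta_k$ can be chosen so that the following hold.*

*(i) The value of $\alpha_0$ and the defects can be prescribed arbitrarily, and they determine $v$.*

*(ii) $|\alpha_m-2^m\alpha_0|\le2^{m+1}\delta_\infty(v)$ and $\|v\|_1\le24\cdot2^m(|\alpha_0|+\delta(v))$.*

*(iii) If $v\in\mathbb Z^Q$ and $|\alpha_0|+\delta(v)\le\eta m$, then $|\alpha_m|<2^{m/2}$.*

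**Proof.** See the appendix.

Fix such $\theta_k$. Let $J$ be the largest integer with $12^J\le\sqrt m$, and put $\nu=Q+J$. We shall use the packing theorem of Sauer and Spencer [14]: two graphs on $Q$ vertices whose maximum degrees $\Delta$ and $\Delta'$ satisfy $2\Delta\Delta'<Q$ can be placed on the same vertex set without a common edge.

**Lemma 7.** *There are matrices $V_0,\dots,V_J\in\{0,\pm1\}^{Q\times\nu}$, with $V_0=[\,I\ \ 0\,]$, that have the following properties.*

*(i) For $j<J$ and $w\in\mathbb R^\nu$, the entries of $V_{j+1}w$ are, in a fixed order, the defects of $V_jw$ and the coordinate $w_{Q+j+1}$.*

*(ii) The rows of $V_j$ can be partitioned into at most $12^j$ classes, each consisting of rows with pairwise disjoint supports.*

**Proof.** We maintain three further conditions on $V_j$:

- Each row has at most $3^j$ nonzero entries, and each column has at most $4^j$.
- The columns beyond $Q+j$ vanish.
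- Two rows that occur in a common defect have disjoint supports.

These hold for $V_0$. Given $V_j$, form the $Q$ rows prescribed by (i). They have entries in $\{0,\pm1\}$ by the third condition, and they satisfy the first two conditions for $j+1$.

The graph joining two of these rows when their supports meet has maximum degree less than $12^{j+1}\le\sqrt m$. Greedy coloring therefore gives (ii). The graph joining two coordinates that occur in a common defect has maximum degree at most 8. Since $16\sqrt m<Q$, the packing theorem provides an order of the rows for which the third condition holds as well. □

Let $A_j(w)$ and $Z_j(w)$ be the coordinates $\alpha_0$ and $\alpha_m$ of $V_jw$. The linear map
$$w\mapsto(V_Jw,A_0(w),\dots,A_{J-1}(w))$$
is injective. Indeed, if the image is zero, then Lemmas 6(i) and 7(i) give $V_jw=0$ for $j=J-1,\dots,0$, and every coordinate of $w$ occurs in some $V_jw$. As the map goes from $\mathbb R^\nu$ to $\mathbb R^\nu$, it is bijective. Also, $Z_j(w)$ is determined by $V_Jw$ and $A_j(w),\dots,A_{J-1}(w)$. We can therefore define $c\in\mathbb R^\nu$ recursively by
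$$V_Jc=0,\qquad A_{J-1}(c)=1,\qquad A_j(c)=256\,Z_{j+1}(c)\quad(0\le j\le J-2).\tag{8}$$

**Lemma 8.** *For $0\le j<J$, we have $A_j(c)>0$, $Z_j(c)>0$ and $4\|V_{j+1}c\|_1\le A_j(c)$.*

**Proof.** The first and third assertions are clear for $j=J-1$. Suppose that they hold for $j$. Then $\delta(V_jc)\le A_j(c)/4$, and Lemma 6(ii) gives
$$Z_j(c)\ge2^{m-1}A_j(c)>0,\qquad\|V_jc\|_1\le30\cdot2^mA_j(c)\le60Z_j(c).$$
If $j\ge1$, then (8) yields the first and third assertions for $j-1$. □

Now put $B=257$, and define
$$\Sigma=\{v\in\mathbb Z^\nu:\|v\|_\infty\le B,\ c\cdot v\le0\},\qquad H(w)=\max_{v\in\Sigma}w\cdot v,\qquad E_j=\frac{\eta m}{12^{j+1}}.$$
We have $H\ge0$ because $0\in\Sigma$, and $E_j\ge\eta\sqrt m\ge1$ for $j<J$. The next lemma is the central step. It says that no integer vector whose size lies in one of $J$ ranges can serve as a good substitute for $c$.

**Lemma 9.** *Let $0\le j<J$ and $w\in\mathbb Z^\nu$. If $2^{(j+0.6)m}\le Z_0(w)\le2^{(j+1)m}$, then $H(w)\ge E_j$.*

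**Proof.** We drop the argument $w$ from $A_i$, $Z_i$ and $H$.

For $i\le J-2$, take row $\alpha_0$ of $V_i$ minus 256 times row $\alpha_m$ of $V_{i+1}$. By (8), this vector and its negative belong to $\Sigma$. Hence
$$|A_i-256Z_{i+1}|\le H.\tag{9}$$

For $i<J$, take four times any signed sum of rows of $V_{i+1}$ with pairwise disjoint supports, and subtract row $\alpha_0$ of $V_i$. By Lemma 8, the result belongs to $\Sigma$. Choose the signs to agree with those of the entries of $V_{i+1}w$. Using a single row, and then each class of Lemma 7(ii), we obtain
$$4\delta_\infty(V_iw)\le A_i+H,\qquad4\delta(V_iw)\le12^{i+1}(A_i+H).\tag{10}$$
The first of these inequalities and Lemma 6(ii) give $|2^{-m}Z_i-A_i|\le(A_i+H)/2$, that is,
$$A_i-H\le2^{1-m}Z_i\le3A_i+H.\tag{11}$$

Suppose now that $H<E_j$, so that $H<m$. If $i<j$ and $Z_i\ge2^{3m/2}$, then $H$ is negligible in comparison with $2^{-m}Z_i$. So (9) and (11) give
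$$2^{-m-9}Z_i\le Z_{i+1}\le2^{-m}Z_i.$$
Since $9J\le0.1m$, induction on $i$ shows that
$$2^{(j-i+0.6)m-9i}\le Z_i\le2^{(j-i+1)m}\qquad(0\le i\le j).$$
In particular, $2^{m/2}\le Z_j\le2^m$.

By (10) and (11), we now have $-H\le A_j\le H+2$. Using (10) once more,
$$|A_j|+\delta(V_jw)\le H+2+\frac{12^{j+1}(H+1)}2\le\frac{\eta m}{12}+2+\frac{\eta m+\sqrt m}{2}\le\eta m.$$
Lemma 6(iii), applied to the integer vector $V_jw$, gives $Z_j<2^{m/2}$. This contradiction completes the proof. □

We next transfer the construction to the cube. Given a large $n$, choose the largest $m$ with $2B\nu\le n$. Then $m=\Theta(n)$ and $J=\Theta(\log n)$. We use variables $x_{il}$ for $1\le i\le\nu$ and $1\le l\le2B$, and we fix all remaining variables at zero. Define affine maps $\pi$ and $\iota$ by
$$\pi(x)_i=\sum_lx_{il}-B,\qquad\iota(v)_{il}=\frac12+\frac{v_i}{2B},$$
so that $\pi(\iota(v))=v$.

Let $X$ be the set of 0–1 points with $c\cdot\pi(x)\le0$. Let $e\in\mathbb R^\nu$ be the unit vector for which $w\cdot e=Z_0(w)$, and put
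$$P=\operatorname{conv}(X\cup\{\iota(e)\}),\qquad x(Y)=\iota(e/Y)\quad(Y\ge1).$$
This rational polytope has the following properties.

- Since $\iota(e)$ is not a vertex of the cube, $P_I=\operatorname{conv}X$.
- For $v\in\Sigma$, the point $\iota(v)$ is the average of the 0–1 points with $\pi(x)=v$, so $\iota(v)\in P_I$.
- Since $c\cdot e=Z_0(c)>0$, no point $x(Y)$ belongs to $P_I$.
- Since $\iota(0)\in P_I$, a convex set that contains $P_I$ and $x(Y)$ contains $x(Y')$ for all $Y'\ge Y$.

**Lemma 10.** *Let $p\le n^2$, $p'=2Bp$ and $0\le j<J$. Suppose that $P_I\subseteq K\subseteq P$ and that $x(Y)\in K$, where $2^{(j+0.6)m}\le Y\le2^{(j+0.9)m}$. Then $x(Y')\in D_p(K)$ for $Y'=Y(1+p'/E_j)$.*

**Proof.** We know that $x(Y')\in K$. Let $t$ satisfy (3). There are $b\in\mathbb Z$ and $w\in\mathbb Z^\nu$ such that $2B\,t(\iota(v))=b-w\cdot v$ for all $v$. Put $W=Z_0(w)$. The two conditions in (3) give
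$$b\ge H(w)\ge0\qquad\text{and}\qquad W/Y\le b+p'.$$

Suppose that $t(x(Y'))<0$, that is, $W>bY'$. Then $b(1+p'/E_j)<b+p'$, and so $H(w)\le b<E_j$. Moreover,
$$0<W\le Y(E_j+p')\le2^{(j+1)m}.$$
Lemma 9 now forces $W<2^{(j+0.6)m}\le Y'$. Hence $b<1$, which means that $b=H(w)=0$. But then a suitable positive integer multiple of $w$ satisfies the hypothesis of Lemma 9 and has $H=0$. This is a contradiction. □

For very large $p$, we use the cropped cube of [5], which was also used for split cuts in [6].

**Lemma 11.** *For all $n\ge2$ and $p\ge1$, we have $R(n,p)\ge n/2$.*

**Proof.** See the appendix.

We can now state the main result.

**Proposition 3.** *There are absolute constants $C_1,C_2>0$ such that, for all $n\ge2$ and $p\ge1$,*
$$C_1\Big(\frac{n^2}p+n\Phi(n,p)\Big)\le R(n,p)\le C_2\Big(\frac{n^2}p+n\Phi(n,p)\Big).$$
*For large $n$, the single polytope $P$ attains the lower bound for all $p\le n^2$, even if $T_p$ is replaced by $D_p$.*

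**Proof.** The upper bound is Proposition 2. If $n$ is bounded or $p>n^2$, the claimed lower bound is $O(n)$, and it follows from Lemma 11.

So let $n$ be large and $p\le n^2$, and put
$$k_j=\left\lfloor\frac{0.3m}{\log(1+p'/E_j)}\right\rfloor\qquad(0\le j<J).$$
Suppose that some iterate of $P$ under $D_p$ contains $x(2^{(j+0.6)m})$. By Lemma 10, the iterate $k_j$ rounds later contains a point $x(Y)$ with $Y\le2^{(j+0.9)m}$. It therefore contains $x(2^{(j+1.6)m})$. Since $x(1)\in P$, it follows that $P_I$ is not reached in $\sum_jk_j$ rounds of $D_p$. By Proposition 1, the same is true for $T_p$.

The denominators in the $k_j$ are $O(\log n)$, so rounding down loses at most a factor of two. Since $\log(1+p'/E_0)=O(p/n)$, we get $k_0=\Omega(n^2/p)$.

Next, let $\ell=\log(2+p/n)$. Then $\log(1+p'/E_j)=O(j+\ell)$, and hence
$$\sum_{j<J}k_j=\Omega\Big(n\sum_{j<J}\frac1{j+\ell}\Big)=\Omega\big(n\log(1+J/\ell)\big)=\Omega\big(n\Phi(n,p)\big).$$
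The last step uses $J=\Theta(\log n)$ and $\ell=O(\log n)$. This completes the proof. □

## 5. Numerical examples

We first illustrate the role of the violation. The example of Ben-Israel and Charnes treated in [10] has the source row $s+3x_1+7x_2=26$. For $p=2$ and $d=3.5$, we get $g(1)=1$, $g(3)=2$, $g(7)=4$ and $g(26)=16$. Thus (2) is
$$z=10-x_1-3x_2\ge0.$$
The minimum of $z$ over the linear relaxation is $-8/7$, attained at $(0,26/7)$. The proof of Lemma 1 does not use the cube, so the lemma shows that this cut requires level at least two. Proposition 1 is a converse inside the cube: there, the size of the violation is the only obstacle, up to a factor of three and $2n$ additional rounds.

Next, consider (7) with $m=3$ and $(\theta_1,\theta_2,\theta_3)=(1,0,1)$. If $\alpha_0=1$ and all defects vanish, then
$$\alpha=(1,2,4,8),\qquad\sigma=(0,2,2,10),\qquad\beta=(5/4,\,5/2,\,5,\,10).$$
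The $\alpha$-chain doubles without error, but an integer vector cannot follow the $\beta$-chain back to its start. In general, an integer vector with small defects requires both $\alpha_m$ and $\beta_m$ to have sparse signed binary expansions. For large $m$, a suitable ratio between them rules this out, which is the content of Lemma 6(iii).

Finally, Proposition 3 specializes as follows, where $0<\epsilon<1$ is fixed and $n\to\infty$.

| Tier-level | $R(n,p)$ |
|---|---|
| $1\le p\le n/\log\log n$ | $\Theta(n^2/p)$ |
| $n/\log\log n\le p\le n\,2^{(\log n)^{1-\epsilon}}$ | $\Theta(n\log\log n)$ |
| $p=n^{1+1/k}$, with $2\le k\le\log n$ | $\Theta(n\log k)$ |
| $p\ge n^{1+\epsilon}$ | $\Theta(n)$ |

In particular, raising the level from $n$ to $n(\log n)^{100}$ improves the worst-case rank by at most a constant factor.

## 6. Summary and conclusions

We have determined, up to absolute constants, the worst-case rank of CG-tier cuts in the 0–1 cube at every tier-level. For $p\le n/\log\log n$, this rank is of the same order as if each round performed $p$ full rounds of CG cuts. A linear rank is guaranteed if and only if $p\ge n^{1+\Omega(1)}$. The intermediate behavior is not caused by the particular recursion that defines the cuts. It is shared by the operator that adds all valid integral inequalities of violation at most $p$.

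These results count rounds. They do not bound the number of cuts in a round or the effort needed to find them. The argument of Proposition 1 also relies on the fact that each value of a binary variable defines a face of the cube. It remains open how the tier rank depends on $p$ for variables with larger ranges.

## Appendix

**Proof of Lemma 6.** For $1\le k\le m$, put $y_k=\alpha_k-2\alpha_{k-1}$ and $y_k'=\beta_k-2\beta_{k-1}$. Each of these is a sum of two defects, and no defect is used twice. For $0\le k\le m$, we have
$$\alpha_k=2^k\alpha_0+\sum_{i=1}^k2^{k-i}y_i=2^{k-m}\alpha_m-\sum_{i=k+1}^m2^{k-i}y_i,\tag{A.1}$$
and the same identities hold for $\beta_k$ with $y_i'$ in place of $y_i$. Adding the defects in the last two lines of (7) gives
$$\Big|\beta_m-\sum_{k=1}^m\theta_k\alpha_k\Big|\le\delta(v).\tag{A.2}$$

(i) Solve for the $\alpha_k$, $\bar\alpha_k$ and $\sigma_k$ in increasing order of $k$. Then solve for $\beta_m$, and finally for the remaining $\beta_k$ and $\bar\beta_k$ in decreasing order of $k$. Each step has a unique solution.

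(ii) The first inequality follows from (A.1) and $|y_i|\le2\delta_\infty(v)$. For the second, put $A=|\alpha_0|+\delta(v)$. From (7), (A.1) and (A.2) we obtain in turn
$$|\alpha_k|\le2^kA,\qquad|\bar\alpha_k|\le2\cdot2^kA,\qquad|\sigma_k|\le2\cdot2^kA,\qquad|\beta_m|\le2\cdot2^mA,$$
$$|\beta_k|\le3\cdot2^kA,\qquad|\bar\beta_k|\le4\cdot2^kA.$$
Summing over $k$ gives $\|v\|_1\le24\cdot2^mA$.

(iii) Let $\mathcal E$ be the set of numbers $\sum_{i=0}^m2^iu_i$ with $u\in\mathbb Z^{m+1}$ and $\|u\|_1\le4\eta m$. With $r=\lfloor4\eta m\rfloor$, we have
$$|\mathcal E|\le\binom{2m+2+r}{r}\le2^{m/10}$$
if $\eta$ is a small enough constant and $m$ is large. The set $\mathcal E$ does not depend on the $\theta_k$.

Let $\theta=\sum_{k=1}^m\theta_k2^{k-m}$. This number takes $2^m$ values, spaced $2^{1-m}$ apart. Suppose that $v$ is integral and $A\le\eta m$. By (A.1) and the bound $|\beta_0|\le3A$, both $\alpha_m$ and $\beta_m$ belong to $\mathcal E$. Moreover, (A.1) gives $|\alpha_k-2^{k-m}\alpha_m|\le\delta(v)$, so (A.2) yields
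$$|\beta_m-\theta\alpha_m|\le(m+1)\delta(v)\le m(m+1).$$

For a fixed pair $(\alpha_m,\beta_m)\in\mathcal E^2$ with $|\alpha_m|\ge2^{m/2}$, at most $m(m+1)2^{m/2}+1$ values of $\theta$ satisfy this inequality. There are at most $2^{m/5}$ such pairs, so together they account for fewer than $2^m$ values when $m$ is large. Any remaining value of $\theta$ satisfies (iii). This completes the proof. □

To prove Lemma 11, we need one more property of the cut (2).

**Lemma A.1.** *There is an integral form $y$ such that $z(x)>-1$ whenever $x\in K$ and $y(x)\in\mathbb Z$.*

**Proof.** Write $a_i=q_id+\rho_i$ as in Section 2. Let $I=\{i\ge1:\lceil\rho_i\rceil<p\}$ and $r_0=\min\{p,\lceil\rho_0\rceil\}$, and put
$$s=\sum_{i\in I}\lceil\rho_i\rceil\xi_i,\qquad y=\sum_{i\in I}q_i\xi_i+\sum_{i\ge1,\ i\notin I}(q_i+1)\xi_i-q_0.$$
Then $z=s+py-r_0$. On $K$ we have $s\ge0$ and, by (1), $s+dy\ge\rho_0$. If $y\ge1$, then $z\ge0$. If $y\le0$, then $z\ge s+dy-r_0\ge\rho_0-r_0>-1$. □

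**Proof of Lemma 11.** Let $U_k$ be the set of points with exactly $k$ coordinates equal to $1/2$ and all others in $\{0,1\}$. The polytope $\operatorname{conv}U_1$ contains no integer point.

If $x\in U_{k+1}$ and $y$ is an integral form, then either $y(x)\in\mathbb Z$, or $x$ is the midpoint of two points of $U_k$ at which $y$ is integer. Indeed, if $y(x)\notin\mathbb Z$, then some fractional coordinate of $x$ has an odd coefficient in $y$, and we may set this coordinate to 0 and to 1.

Suppose that $U_k\subseteq K$ and $k+2\le n$, so that $U_{k+1}$ and $U_{k+2}$ lie in $K$ as well. Let $z\ge0$ be a CG-tier cut of any level. The preceding observation, applied to the form $y$ of Lemma A.1, shows that $z>-1$ on $U_{k+1}$, and hence also on $U_{k+2}$. Applied to $z$ itself, it then shows that $z\ge0$ on $U_{k+2}$. Thus $U_{k+2}\subseteq T_p(K)$.

It follows that $T_p^k(\operatorname{conv}U_1)\ne\emptyset$ whenever $2k+1\le n$. This completes the proof. □

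## References

[1] N. Alon, V.H. Vũ, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, J. Combin. Theory Ser. A 79 (1997) 133–160.

[2] E. Balas, S. Ceria, G. Cornuéjols, A lift-and-project cutting plane algorithm for mixed 0–1 programs, Math. Programming 58 (1993) 295–324.

[3] A. Bockmayr, F. Eisenbrand, M. Hartmann, A.S. Schulz, On the Chvátal rank of polytopes in the 0/1 cube, Discrete Appl. Math. 98 (1999) 21–27.

[4] V. Chvátal, Edmonds polytopes and a hierarchy of combinatorial problems, Discrete Math. 4 (1973) 305–337.

[5] V. Chvátal, W. Cook, M. Hartmann, On cutting-plane proofs in combinatorial optimization, Linear Algebra Appl. 114/115 (1989) 455–499.

[6] G. Cornuéjols, Y. Li, On the rank of mixed 0,1 polyhedra, Math. Programming 91 (2002) 391–397.

[7] H. Crowder, E.L. Johnson, M. Padberg, Solving large-scale zero-one linear programming problems, Oper. Res. 31 (1983) 803–834.

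[8] A. Del Pia, A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube, arXiv:2609.32210, 2026.

[9] F. Eisenbrand, A.S. Schulz, Bounds on the Chvátal rank of polytopes in the 0/1-cube, Combinatorica 23 (2003) 245–261.

[10] F. Glover, H.D. Sherali, Chvatal–Gomory-tier cuts for general integer programs, Discrete Optim. 2 (2005) 51–69.

[11] J. Håstad, On the size of weights for threshold gates, SIAM J. Discrete Math. 7 (1994) 484–492.

[12] S. Pokutta, Lower bounds for Chvátal–Gomory style operators, Optimization Online, 2011.

[13] T. Rothvoß, L. Sanità, 0/1 polytopes with quadratic Chvátal rank, Oper. Res. 65 (2017) 212–220.

[14] N. Sauer, J. Spencer, Edge disjoint placement of graphs, J. Combin. Theory Ser. B 25 (1978) 295–302.
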